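# How much vaccine waning can depletion of susceptibles explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccine efficacy can fall during a trial although nobody's protection has changed. We determine how large this fall can be. We use the causal graph of Janvin and Stensrud, with arbitrary unmeasured heterogeneity, and add two assumptions: each person's risk per exposure is constant under placebo, and the vaccine raises nobody's risk. Let $v$ be the efficacy in the first interval. Existing tests of waning compare a certain contrast of incidences with 0 or with 1. We prove that the smallest valid threshold depending only on $v$ is $2v/(1+\sqrt v)$. When placebo incidence is constant over $K\le 2/(1-\sqrt v)$ intervals, the infimum of the cumulative efficacy of a non-waning vaccine is $v^{(K+1)/2}$. We also find the asymptotic form of this infimum as $K\to\infty$. If individual protection cannot increase, we obtain an upper bound on the second-interval challenge effect, which is sharp in the limit of low incidence whenever cumulative efficacy lies in $(0,v]$. Finally, explicit examples show that the threshold 1 cannot be lowered if the vaccine may harm some recipients, or if the infectious dose may depend on exposure history.

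## 1. Introduction

Two recent nonparametric methods assess whether declining vaccine efficacy in a randomized trial reflects waning. Both can be read as thresholds for one number. Divide follow-up into two intervals, and compute in each arm the ratio of second-interval cases to first-interval cases. Let $T_2$ be the vaccine-arm ratio minus the placebo-arm ratio.

Janvin and Stensrud (2025) bound the *challenge effect*, the efficacy against a controlled exposure that follows a period of isolation. Their upper bound establishes waning exactly when $T_2>1$. Perényi, Janvin and Stensrud (2025) show that $T_2=0$ if each person's outcome under challenge is the same at both times, as it is under lasting all-or-nothing protection. This gives a much more powerful test. However, a leaky vaccine, which lowers the risk at each exposure (Smith et al., 1984), can give $T_2>0$ without waning. Perényi et al. conjecture that modelling susceptibility jointly with exposure intensity would yield tighter bounds in such settings. They also improve the bounds using outside knowledge of exposure probabilities.

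The size of depletion effects has otherwise been studied mainly in parametric models (Kanaan and Farrington, 2002; Nikas et al., 2023; Fay et al., 2026). Halloran et al. (1992) and Becker and Utev (2002) bound efficacy over distributions of vaccine response within epidemic models. Musta and Mooij (2025) show that individual-level waning cannot be identified when individual risks are free to change over time.

We ask how far the bounds of Janvin and Stensrud can be improved without parametric models or information about exposure. We assume their causal graph, constant individual risk under placebo, and a vaccine that raises nobody's risk. Writing $v$ for first-interval efficacy, we prove the following.

1. The smallest valid threshold that depends only on $v$ is $\kappa(v)=2v/(1+\sqrt v)<1$. The same constant applies in every later interval (Theorem 1).
2. If protection also cannot increase, there is an explicit upper bound on the second-interval challenge effect. It is sharp in the limit of low incidence when cumulative efficacy lies in $(0,v]$ (Theorem 2).
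3. Under constant placebo incidence, depletion alone can bring cumulative efficacy arbitrarily close to $v^{(K+1)/2}$, and no lower, over $K\le2/(1-\sqrt v)$ intervals. A different law holds as $K\to\infty$ (Theorem 4). Theorem 3 gives a bound for arbitrary placebo incidence.
4. The threshold 1 cannot be lowered if harm is allowed, or if the infectious dose may depend on exposure history (Proposition 1).

Our inequalities use the standard dual method for moment problems (Kemperman, 1968). The main task is to find dual solutions that work for all exposure histories at once and that a single population attains.

### 1.1. Motivating example: a malaria vaccine

Janvin and Stensrud (2025, Appendix H) analyze synthetic data resembling a trial of the RTS,S/AS01 vaccine. Conventional efficacy falls from 0.57 in the first interval to 0.17 in the second. Yet their upper bound on the second-interval challenge effect is 0.59, so even the point estimates leave depletion as a possible explanation. Could any harmless, non-waning vaccine produce so large a decline? We return to this question in Section 6.

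## 2. Observed data structure

Participants are randomized to vaccine ($A=1$) or placebo ($A=0$) and followed for $K\ge2$ intervals, without interference. Let $\Delta Y_k$ indicate a first infection in interval $k$. Define

$$p_{a,k}=E[\Delta Y_k\mid A=a],\qquad F_{a,k}=\sum_{j\le k}p_{a,j},$$

$$v=1-\frac{p_{1,1}}{p_{0,1}},\qquad \mathrm{VE}^{\rm cum}_K=1-\frac{F_{1,K}}{F_{0,K}}.$$

Throughout, $p_{0,1}>0$, $0<v<1$ and $F:=F_{0,K}<1$. Exposure is not observed. All statements can be read within a stratum of baseline covariates.

## 3. Questions and estimands of interest

Suppose participants were isolated until interval $k$ and then challenged. The challenge effect $\mathrm{VE}_k^{\rm challenge}$ is one minus the resulting risk ratio of vaccine to placebo. Janvin and Stensrud prove that $\mathrm{VE}_1^{\rm challenge}=v$ and that

$$\mathrm{VE}_k^{\rm challenge}\le\mathcal U_k=1-p_{1,k}/F_{0,k}.$$

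For $k\ge2$, let

$$T_k=\frac{p_{1,k}/(1-v)-p_{0,k}}{F_{0,k-1}}.\tag{1}$$

Then $\mathcal U_k<v$ is equivalent to $T_k>1$. For $k=2$, expression (1) equals $p_{1,2}/p_{1,1}-p_{0,2}/p_{0,1}$, the contrast in the Introduction.

We ask how large $T_k$ can be, and how small $\mathrm{VE}^{\rm cum}_K$ can be, in the absence of waning. When the data exceed these limits, we ask how much waning must have occurred.

## 4. Identification

### 4.1. Identification assumptions

**Assumption 1 (Exposure and susceptibility).** Each individual has an unmeasured susceptibility $U$, and an unmeasured set $S\subseteq\{1,\dots,K\}$ of intervals in which they are exposed if still uninfected. The variables $A,U,S$ are independent. Given these variables, an uninfected individual in arm $a$ becomes infected in interval $k$ with probability $\theta_{a,k}=\theta_{a,k}(U)$ if exposed, and with probability 0 otherwise. The same risks apply under controlled isolation and challenge.

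It follows that

$$p_{a,k}=E\Big[I(k\in S)\,\theta_{a,k}\prod_{j\in S,\,j<k}(1-\theta_{a,j})\Big],\qquad \mathrm{VE}_k^{\rm challenge}=1-\frac{E\theta_{1,k}}{E\theta_{0,k}}.\tag{2}$$

For $K=2$, this is the factorization of the graph in Figure 1 of Janvin and Stensrud, with $U=U_Y$ and with $S$ the exposure sequence along the event-free history. Their bounds rest on weaker assumptions, which that graph implies. The laws of $U$ and $S$ are unrestricted, so exposure can vary over time and cluster within individuals in any way. Random infectious doses are allowed if, given $U$, they are drawn independently for each exposed interval and independently of $S$.

**Assumption 2 (Stable placebo risk).** $\theta_{0,k}=\theta$ does not depend on $k$.

This is an individual-level version of the condition that Janvin and Stensrud call no waning of placebo. It excludes the example of Musta and Mooij. Write $\eta_k=\theta_{1,k}$.

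**Assumption 3 (No harm).** $\eta_k\le\theta$ for all $k$.

This is monotone treatment response (Manski, 1997), imposed on risks. It permits any mixture of complete protection, leaky protection and non-response. Our null hypothesis is that nobody's protection changes:

$$H_0:\quad \eta_1=\dots=\eta_K.$$

To bound the amount of waning we use one more condition, which holds automatically under $H_0$. Perényi et al. use a related condition on potential outcomes.

**Assumption 4 (No strengthening).** $\eta_1\le\dots\le\eta_K$.

Under Assumptions 1, 2 and 4, $H_0$ is equivalent to $\mathrm{VE}_K^{\rm challenge}=v$.

### 4.2. Identification results

**Theorem 1.** *Under Assumptions 1–3 and $H_0$,*

$$T_k\le\kappa(v)=\frac{2v}{1+\sqrt v}\qquad(2\le k\le K).$$

*Conversely, fix $K$, $v$ and placebo incidences with $p_{0,K}\ge(1-\sqrt v)F_{0,K-1}$. Every value*

$$0\le T_K\le(1-F/2)\,\kappa(v)$$

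*is produced by a mechanism that satisfies Assumptions 1–3 and $H_0$, with the given $v$ and placebo incidences.*

The proof is in Appendix B. Letting $F\to0$ shows that no smaller function of $v$ is a valid threshold, in any interval. The gain over the threshold 1 is largest for moderately effective vaccines: $\kappa(0.3)=0.39$ and $\kappa(0.5)=0.59$, whereas $\kappa(0.95)=0.96$.

For $K=2$, the values $(p_{0,1},p_{0,2},v,T_2)$ determine the law of the observed outcomes. Hence a level-$\alpha$ test of $H_0$ has power at most $\alpha$ against every alternative in the range of the converse, at every sample size.

We next bound the challenge effect itself. Let

$$r=p_{0,2}/p_{0,1},\qquad g=(F_{0,2}-F_{1,2})/p_{0,1}.$$

For $0<u\le v$, put $c=1-v+u$, and let $\sigma$ be the point of $[c-r,c]$ closest to $\sqrt u$. Define

$$B(u)=u(r-c+\sigma)+u^2/\sigma,\qquad B(0)=0.\tag{3}$$

When $\sigma=\sqrt u$, this reduces to $B(u)=u\{r+v-(1-\sqrt u)^2\}$.

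**Theorem 2.** *Let $K=2$. The function $B$ is continuous and strictly increasing on $[0,v]$. Under Assumptions 1–4,*

$$\mathrm{VE}_2^{\rm challenge}\le\mathcal U_2^*:=\max\{u\in[0,v]:B(u)\le g\}.$$

*Conversely, take any incidences $p_{a,k}$ with $0<\mathrm{VE}_2^{\rm cum}\le v$, and any $\xi>0$. For all sufficiently small $\varepsilon>0$, some mechanism satisfying Assumptions 1–4 has incidences $\varepsilon p_{a,k}$ and $\mathrm{VE}_2^{\rm challenge}>\mathcal U_2^*-\xi$.*

The proof is in Appendix C. In the stated range, $\mathcal U_2^*$ is therefore the best upper bound that depends only on ratios of incidences. In particular, it is at most $\mathcal U_2$.

### 4.3. Cumulative efficacy over many intervals

Theorem 1 treats each interval separately. More can be learned by combining intervals, because a vaccinee who contributes an excess case in one interval cannot contribute another later.

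For $0<u<1$, set

$$s=\sqrt u,\qquad M=\lfloor2/(1-s)\rfloor,\qquad w_n=ns^{n+1}-(n-1)s^n,$$

$$C_K(u)=\frac1F\sum_{k=1}^K w_{\min(K-k+1,\,M)}\,p_{0,k}.$$

**Theorem 3.** *Under Assumptions 1–4, if $u=\mathrm{VE}_K^{\rm challenge}>0$, then*

$$\mathrm{VE}_K^{\rm cum}\ge C_K(u).$$

*Conversely, take $u=v$ and $b=\max(1,K-M+1)$. Suppose the placebo incidences satisfy*

$$p_{0,k}\ge(1-s)\sum_{j<k}s^{\,k-1-\max(j,b)}p_{0,j}\qquad(b<k\le K).\tag{4}$$

*Then some mechanism satisfying Assumptions 1–3 and $H_0$, with this $v$ and these placebo incidences, has*

$$\mathrm{VE}_K^{\rm cum}\le C_K(v)+F/(1-F).$$

When $K\le M$, condition (4) only requires that incidence stay above an exponentially weighted average of its past. It then holds for every nondecreasing placebo curve.

The answer is simplest when $p_{0,1}=\dots=p_{0,K}$. This is a condition on the observed data, and it does not require constant exposure. Let $m_K(v)$ be the infimum of $\mathrm{VE}_K^{\rm cum}$ over all mechanisms that satisfy Assumptions 1–3 and $H_0$, have first-interval efficacy $v$, and have constant placebo incidence at any level.

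**Theorem 4.**

*(a) If $K\le2/(1-\sqrt v)$, then*

$$m_K(v)=v^{(K+1)/2}.$$

*(b) For fixed $v$, with $L=\log(1/v)$,*

$$m_K(v)\sim\frac{v^{K+1/2}}{e\sqrt{KL}}\exp\big(2\sqrt{KL}\big)\qquad(K\to\infty).$$

*(c) Under Assumptions 1–4, if placebo incidence is constant and $\mathrm{VE}_K^{\rm cum}\ge e^{-2}$, then*

$$\mathrm{VE}_K^{\rm challenge}\le\big(\mathrm{VE}_K^{\rm cum}\big)^{2/(K+1)}.$$

Theorems 3 and 4 are proved in Appendix D.

For comparison, summing the inequalities $\mathcal U_k\ge v$ gives $\mathrm{VE}_K^{\rm cum}\ge1-(1-v)(K+1)/2$. This is the tangent line at $v=1$ to the value in (a). With $v=0.6$ and $K=6$, it allows cumulative efficacy to fall to $-0.40$, whereas the exact limit is $0.17$.

Part (a) also isolates the role of heterogeneity. Suppose all susceptible people have risk 1 under placebo and risk $1-v$ under vaccine, and remain exposed after their first exposure. Cumulative efficacy is then the arithmetic mean of $v,v^2,\dots,v^K$. In the range of (a), arbitrary heterogeneity can lower it to the geometric mean of the same numbers, and no further. Part (b) shows that some restriction on $K$ is necessary.

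### 4.4. When no improvement is possible

**Proposition 1.** *Take any incidences with $F_{1,k}\le F_{0,k}$ for all $k$.*

*(a) If $0\le T_k\le1-F$ for all $k\ge2$, they are produced by a mechanism satisfying Assumptions 1–2 and $H_0$.*

*(b) If $0\le T_k\le1$ for all $k\ge2$, they are produced by a mechanism with two infectious doses and the following properties. Everyone responds identically and in the same way in every interval. The vaccine harms nobody and does not affect exposure. The distribution of dose among the exposed is the same in every interval.*

The proof is in Appendix E. Part (a) shows that the gain in Theorem 1 requires Assumption 3. Part (b) concerns the setting of Janvin and Stensrud (2025, Appendix D), where the dose distribution is stationary but the dose may depend on exposure history. There the threshold 1 cannot be lowered, even for a harmless vaccine in a homogeneous population.

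Thus Theorems 1 and 2 give an improvement of the kind conjectured by Perényi et al. Proposition 1(b) shows that such an improvement cannot come from no harm and homogeneity alone.

## 5. Estimation

All the bounds are functions of the $p_{a,k}$. Under independent censoring, these can be estimated by increments of the Kaplan–Meier curves.

For a prespecified $k$, one rejects $H_0$ when a one-sided lower confidence limit for $T_k-\kappa(v)$ exceeds zero. This contrast is a smooth function of the incidences. If their estimators are jointly asymptotically normal, with a nonsingular and consistently estimated covariance, the delta method gives a test with pointwise asymptotic level at most $\alpha$. The test is consistent whenever $T_k>\kappa(v)$. The estimate of $\mathcal U_2^*$ is found by a one-dimensional search.

## 6. Examples: malaria and COVID-19

We recovered $r$ and $T_2$ from the rounded estimates reported by Janvin and Stensrud. The values below are therefore approximate, and we make no new claim of statistical significance.

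| Data | $v$ | $r$ | $T_2$ | $\kappa(v)$ |
|---|---|---|---|---|
| RTS,S/AS01 (synthetic) | 0.57 | 0.76 | 0.9 | 0.65 |
| BNT162b2 (Thomas et al., 2021) | 0.95 | 1.45 | 1.6 | 0.96 |

For the malaria data, $\kappa(v)<T_2<1$. The earlier bound is inconclusive, but no mechanism satisfying Assumptions 1–3 and $H_0$ has these incidences. Under Assumption 4 as well, Theorem 2 lowers the upper bound on the second-interval challenge effect from 0.59 to about 0.49. This is below the first-interval value of 0.57.

For BNT162b2, it is the converse in Theorem 1 that is informative. Perényi et al. reject $T_2=0$ with $P=0.01$. Since $F\approx0.05$, however, a harmless non-waning vaccine can produce $T_2\approx0.94$. For that vaccine, the ratio

$$\mathcal U_\psi=\frac{1-v}{1-\mathcal U_2}=\frac{1+r}{r+T_2}$$

is about 1.03. This lies well inside the upper confidence limit of 1.27 reported by Janvin and Stensrud. For these intervals, the rejection of $T_2=0$ can thus be explained by leaky protection that does not wane.

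## 7. Discussion

Under two qualitative assumptions on individual risks, the apparent waning that depletion can produce has explicit limits. These are approached by populations with only two types. A small, highly susceptible group is partly protected by the vaccine, and a large low-risk group does not respond to it.

The assumptions need subject-matter support. An exposed interval must represent the same challenge throughout follow-up, which can fail if the number of contacts per exposed interval grows. Undetected infections that confer immunity violate Assumption 1. Assumption 4 is unsuitable while protection is still building up.

We have treated only the direction of the bounds that detects waning. For $K\ge3$ we have not described all incidence curves compatible with $H_0$, and Theorem 3 need not be sharp when (4) fails.

## References

Becker, N. G. and Utev, S. (2002). Protective vaccine efficacy when vaccine response is random. *Biometrical Journal* 44, 29–42.

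Fay, M. P., Follmann, D., Swihart, B. J. and Dang, L. E. (2026). Vaccine efficacy estimands implied by common estimators used in individual randomized field trials. arXiv:2601.18587.

Halloran, M. E., Haber, M. and Longini, I. M. (1992). Interpretation and estimation of vaccine efficacy under heterogeneity. *American Journal of Epidemiology* 136, 328–343.

Janvin, M. and Stensrud, M. J. (2025). Quantification of vaccine waning as a challenge effect. *Journal of the American Statistical Association* 120, 96–106. arXiv:2405.01336.

Kanaan, M. N. and Farrington, C. P. (2002). Estimation of waning vaccine efficacy. *Journal of the American Statistical Association* 97, 389–397.

Kemperman, J. H. B. (1968). The general moment problem, a geometric approach. *Annals of Mathematical Statistics* 39, 93–122.

Manski, C. F. (1997). Monotone treatment response. *Econometrica* 65, 1311–1334.

Musta, E. and Mooij, J. (2025). Can we detect treatment effect waning from time-to-event data? arXiv:2511.19096.

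Nikas, A., Ahmed, H. and Zarnitsyna, V. I. (2023). Competing heterogeneities in vaccine effectiveness estimation. arXiv:2305.01737.

Perényi, G., Janvin, M. and Stensrud, M. J. (2025). A simple and powerful test of vaccine waning. arXiv:2511.21836.

Smith, P. G., Rodrigues, L. C. and Fine, P. E. M. (1984). Assessment of the protective efficacy of vaccines against common diseases using case-control and cohort studies. *International Journal of Epidemiology* 13, 87–93.

Thomas, S. J. et al. (2021). Safety and efficacy of the BNT162b2 mRNA Covid-19 vaccine through 6 months. *New England Journal of Medicine* 385, 1761–1773.

## Appendix A. An extremal population

**Data generating mechanism 1.** Fix $F\in(0,1)$, $0<u\le v$ and $\sigma\in[u,1-v+u]$. Put

$$q=1-v+u-\sigma,\qquad t=\frac{qF}{1-(1-q)F}\le F.$$

Let $U$ have three types.

| Proportion | $\theta$ | $\eta_1$ | $\eta_k$, $k\ge2$ |
|---|---|---|---|
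| $\sigma F$ | $1$ | $1-u/\sigma$ | $1-u/\sigma$ |
| $(v-u)F$ | $1$ | $0$ | $1$ |
| $1-(1-q)F$ | $t$ | $t$ | $t$ |

Draw $S$ independently of $U$ from a law specified in each application, placing any unassigned probability on $\emptyset$.

Assumptions 1–4 hold and $E\theta=F$. The challenge effect is $v$ in interval 1 and $u$ afterwards. If $u=v$, the second type is absent and $H_0$ holds.

By (2), a set of $n\ge1$ intervals that has probability $\pi/F$ makes the following contributions.

* It adds $\pi$ to placebo incidence in its first interval, and $\pi q(1-t)^{i-1}$ in its $i$th interval for $i\ge2$.
* If $u=v$, it adds $\pi v(v/\sigma)^{n-1}$ to $F_{0,K}-F_{1,K}$.

**Exposure schedule with parameter $b$.** Given placebo incidences with sum $F$ and an integer $1\le b\le K$, assign probability $\pi_j/F$ to

$$S_j=\{j\}\cup\{k:\max(j,b)<k\le K\},\qquad j=1,\dots,K.$$

Here $\pi_j=p_{0,j}$ for $j\le b$, and $\pi_k=p_{0,k}-R_k$ for $k>b$, where

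$$R_{b+1}=(1-t)qF_{0,b},\qquad R_{k+1}=(1-t)(R_k+q\pi_k)=(1-t)\{(1-q)R_k+qp_{0,k}\}.\tag{5}$$

The quantity $R_k$ is the placebo incidence in interval $k$ among people first exposed earlier. The schedule therefore reproduces the given placebo incidences. Since $\sum_j\pi_j\le F$, it defines a probability law provided $R_k\le p_{0,k}$ for all $k>b$. By (5), $R_k$ is nonincreasing in $t$, so it suffices to check this condition at $t=0$.

The schedule with $b=K$ exposes everyone exactly once and is always admissible.

## Appendix B. Proof of Theorem 1

Write $s=\sqrt v$, $\rho=1-v$, $\kappa=\kappa(v)$ and $\eta=\eta_1$. Then $E\eta=\rho E\theta$. We must show that $p_{1,k}\le\rho(p_{0,k}+\kappa F_{0,k-1})$, and we do so conditionally on $S$.

The inequality is immediate if $k\notin S$, and it is an equality if $k=\min S$. Suppose that $k\in S$ and that $n\ge1$ exposures precede it. We need

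$$E[\eta(1-\eta)^n]\le\rho\,E[G_n(\theta)],\qquad G_n(\theta)=\kappa+(\theta-\kappa)(1-\theta)^n.$$

Because $E\eta=\rho E\theta$, it suffices to find a constant $\lambda$ with

$$\eta(1-\eta)^n-\lambda\eta\le\rho\{G_n(\theta)-\lambda\theta\}\qquad(0\le\eta\le\theta\le1).\tag{6}$$

*Case $n=1$.* Take $\lambda=2s-1$. The left side of (6) is $(1-s)^2-(\eta-1+s)^2$. The right side is concave in $\theta$, so only $\theta=1$ and $\theta=\eta$ need checking. At $\theta=1$ it equals $\rho(\kappa-\lambda)=(1-s)^2$. At $\theta=\eta$ it exceeds the left side by $v\eta^2$.

*Case $n\ge2$ and $s\ge1/2$.* Take the same $\lambda$, which is now nonnegative. The left side is at most its value for $n=1$. If $\theta\le\kappa$, then $G_n(\theta)\ge G_1(\theta)$ and the first case applies. If $\theta>\kappa$, the right side is at least $\rho(\kappa-\lambda)=(1-s)^2$.

*Case $n\ge2$ and $s<1/2$.* Take $\lambda=-1$. The left side is nondecreasing in $\eta$, since $n\eta(1-\eta)^{n-1}\le1$. So we may set $\eta=\theta$, and (6) becomes

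$$v\theta\{1+(1-\theta)^n\}\le\rho\kappa\{1-(1-\theta)^n\}.$$

This holds because $\rho\kappa=2v(1-s)\ge v$ and $1-(1-\theta)^n\ge\theta\{1+(1-\theta)\}$.

*Converse.* Use Mechanism 1 with $u=v$, $\sigma=s$ and $b=K-1$, so that $q=1-s$. The hypothesis on $p_{0,K}$ makes the schedule admissible. Separating first and second exposures gives

$$p_{1,K}=\rho\{p_{0,K}-q(1-t)F_{0,K-1}\}+\{q(1-t)+s^2q\}F_{0,K-1}.$$

Hence

$$T_K=vq(2-t)/\rho=(1-t/2)\kappa\ge(1-F/2)\kappa.$$

In the same population, the schedule with $b=K$ gives $T_K=0$. Mixtures of the two laws of $S$ preserve $v$ and the placebo incidences, and they give all intermediate values. ∎

## Appendix C. Proof of Theorem 2

*Properties of $B$.* We have $c\ge\sigma\ge\min(c,\sqrt u)\ge u$. Thus $0\le B(u)\le u(r+1)$, which gives continuity at 0. Continuity elsewhere is clear. The range $(0,v]$ splits into finitely many intervals on which $\sigma$ equals $\sqrt u$, $c$ or $c-r$. On these, $B(u)$ equals

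$$u\{r+v-(1-\sqrt u)^2\},\qquad ur+u^2/c,\qquad u^2/(c-r),$$

respectively. The first is a product of positive increasing factors. In the other two, $u^2/\sigma$ has derivative $u(2\sigma-u)/\sigma^2>0$. So $B$ is strictly increasing.

*A pointwise inequality.* For $y\in[0,1]$ and $0\le x_0\le x_2\le x_1\le1$,

$$x_1x_2-x_0^2-2y(x_2-x_0)+y^2\{(1-x_0)^2-x_1+x_2\}\ge0.\tag{7}$$

To see this, fix $x_2$. The expression is concave in $x_0\in[0,x_2]$ and linear in $x_1\in[x_2,1]$. Its values at the four corners are

$$(x_2-y)^2,\qquad x_2(1-y)^2,\qquad y^2(1-x_2)^2,\qquad x_2(1-x_2)(1-y^2),$$

all of which are nonnegative.

*Validity.* Let $u=\mathrm{VE}_2^{\rm challenge}\in[0,v]$. We show that $g\ge B(u)$. If $u=0$, this follows from Assumption 3. Otherwise put $\mu=E\theta$ and

$$\beta=P(2\in S\mid1\in S),\qquad d=\frac{E[\theta(1-\theta)]}{\mu},\qquad \gamma=\frac{E[(1-\eta_1)(1-\eta_2)-(1-\theta)^2]}{\mu}.$$

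By (2), $p_{0,1}=\mu P(1\in S)$ and $p_{0,2}=\mu P(S=\{2\})+\beta d\,p_{0,1}$. Hence $0\le\beta d\le r$. Summing over the three nonempty values of $S$ gives

$$g=u(r-\beta d)+(1-\beta)v+\beta\gamma.$$

Apply (7) with $(x_0,x_1,x_2)=(1-\theta,1-\eta_1,1-\eta_2)$ and take expectations. This gives $\gamma\ge2yu-y^2(c-d)$. Also, $v\ge u^2/c\ge2yu-y^2c$. With $\sigma'=c-\beta d\in[c-r,c]$, we obtain

$$g\ge u(r-c+\sigma')+2yu-y^2\sigma'.$$

Choose $y=u/\sigma\le1$. The right side becomes $B(u)+(u-y^2)(\sigma'-\sigma)$. The factor $u-y^2$ has the sign of $\sigma-\sqrt u$. Since $\sigma$ is the point of $[c-r,c]$ closest to $\sqrt u$, the product is nonnegative.

*Converse.* Fix $u\in(0,v]$. Use Mechanism 1 with the $\sigma$ of (3) and placebo incidences $\varepsilon p_{0,k}$. Here $q=c-\sigma\le r$, so the schedule with $b=1$ is admissible. Its value of $g$ is

$$u^2/\sigma+u\{r-q(1-t)\}=B(u)+uqt,$$

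and $t\to0$ as $\varepsilon\to0$. The schedule with $b=2$ gives $v+ur$. By mixing the two, we reproduce all four incidences $\varepsilon p_{a,k}$ for small $\varepsilon$, provided

$$B(u)<g\le v+ur.\tag{8}$$

By hypothesis, $0<g\le v(1+r)$. If $g>B(v)$, then (8) holds at $u=v=\mathcal U_2^*$.

Otherwise, $g=B(u)$ at $u=\mathcal U_2^*>0$. Since $\sigma$ minimizes $ux+u^2/x$ over positive $x\in[c-r,c]$, we have $B(u)\le ur+u^2/c<v+ur$. Therefore (8) holds for all $u$ slightly below $\mathcal U_2^*$. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1. A weighted inequality

**Lemma 1.** *Suppose Assumptions 1–4 hold and $u=\mathrm{VE}_K^{\rm challenge}>0$. Let $\omega_1\ge\dots\ge\omega_K$ have partial sums $\Omega_n$. Suppose that for each $n\le K$ there is a $y>0$ with*

$$\Omega_n\le nuy^{n-1},\qquad \omega_n\le nuy^{n-1}-(n-1)y^n.\tag{9}$$

*Then*

$$F_{0,K}-F_{1,K}\ge\sum_{k=1}^K\omega_{K-k+1}\,p_{0,k}.$$

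*Proof.* Condition on $S$. Both sides vanish if $S$ is empty, so let $|S|=n\ge1$. Write $\eta=\eta_K$. By Assumption 4, the left side is at least $E[(1-\eta)^n-(1-\theta)^n]$.

The $i$th element of $S$ is at most $K-n+i$, so its weight is at most $\omega_{n-i+1}$. The right side is therefore at most $E\Phi(\theta)$, where

$$\Phi(\theta)=\theta\sum_{i=1}^n\omega_{n-i+1}(1-\theta)^{i-1}.$$

Let $\lambda=ny^{n-1}$. Since $E\eta=(1-u)E\theta$, it suffices to show that

$$f(\theta,\eta)=(1-\eta)^n-(1-\theta)^n-\Phi(\theta)+\lambda\{\eta-(1-u)\theta\}\ge0$$

for $0\le\eta\le\theta\le1$.

The functions $h_i(\theta)=1-(1-\theta)^i$ are concave. Summation by parts gives

$$h_n-\Phi=(1-\omega_1)h_n+\sum_{i=1}^{n-1}(\omega_{n-i}-\omega_{n-i+1})h_i.$$

All coefficients are nonnegative, because the weights are nonincreasing and (9) gives $\omega_1\le u<1$. So $f$ is concave in $\theta$, and only the endpoints $\theta=1$ and $\theta=\eta$ need checking.

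At $\theta=1$, the tangent inequality $x^n-ny^{n-1}x\ge-(n-1)y^n$, with $x=1-\eta$, gives

$$f(1,\eta)\ge\lambda u-(n-1)y^n-\omega_n\ge0.$$

At $\theta=\eta$, with $z=1-\eta$,

$$f(\eta,\eta)=\eta\Big\{\lambda u-\sum_{i=1}^n\omega_{n-i+1}z^{i-1}\Big\}.$$

The sum is a convex combination of the partial sums $P_m=\sum_{i\le m}\omega_{n-i+1}$, with coefficients $z^{m-1}-z^m$ for $m<n$ and $z^{n-1}$ for $m=n$. The sequence $P_m$ is convex, so its maximum is $P_1=\omega_n$ or $P_n=\Omega_n$. Both are at most $\lambda u$ by (9). ∎

### D.2. Proof of Theorem 3

The partial sums of $w_n$ are $W_n=ns^{n+1}$, and

$$w_n-w_{n-1}=s^{n-1}(1-s)\{n(1-s)-2\}.$$

Thus $w_n$ is nonincreasing up to $n=M$ and increasing afterwards. The sequence $\omega_n=w_{\min(n,M)}$ is therefore nonincreasing, with $\omega_n\le w_n$ and $\Omega_n\le W_n$. These last two inequalities are (9) with $y=s$. Lemma 1 gives the bound.

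For the converse, use Mechanism 1 with $u=v$, $\sigma=s$, $q=1-s$ and the stated $b$. At $t=0$, the solution of (5) is the right side of (4). So the schedule is admissible.

The set $S_j$ has $n=K-\max(j,b)+1\le M$ elements. In the definition of $C_K(v)$, they carry the weights $w_n,\dots,w_1$, in that order. Per unit of $\pi_j$, this set contributes

$$s^{n+1}=w_n+qW_{n-1}$$

to $F_{0,K}-F_{1,K}$, and it contributes $w_n+q\sum_{i=1}^{n-1}w_{n-i}(1-t)^i$ to $F\,C_K(v)$. The difference is

$$q\sum_{i=1}^{n-1}w_{n-i}\{1-(1-t)^i\}=qt\sum_{l=1}^{n-1}(1-t)^{l-1}W_{n-l}\le qt\sum_{m\ge1}ms^{m+1}=\frac{vF}{1-sF}.$$

The last expression is at most $F/(1-F)$. Multiply by $\pi_j$, sum over $j$, use $\sum_j\pi_j\le F$, and divide by $F$. ∎

### D.3. Proof of Theorem 4

*Part (a).* When $K\le M$ and placebo incidence is constant, $C_K(v)=W_K/K=v^{(K+1)/2}$, and (4) holds with $b=1$. Apply both parts of Theorem 3 and let $F\to0$.

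*Part (c).* Suppose that $u=\mathrm{VE}_K^{\rm challenge}$ exceeds $(\mathrm{VE}_K^{\rm cum})^{2/(K+1)}$. Then $\sqrt u>e^{-2/(K+1)}>1-2/K$, so $K\le2/(1-\sqrt u)$. Theorem 3 now gives $\mathrm{VE}_K^{\rm cum}\ge u^{(K+1)/2}$, a contradiction.

*Part (b), upper bound.* Let $N=\sqrt{KL}$, $b=\lceil\sqrt{K/L}\,\rceil$ and $\sigma=1-1/b$. For large $K$ we have $\sigma\ge v$ and $b\le K$. Use Mechanism 1 with $u=v$ and constant placebo incidence $p$.

At $t=0$, recursion (5) gives $R_k=p$ for every $k>b$. So the schedule is admissible, and $\pi_k/p\to0$ for $k>b$ as $p\to0$. Only the sets $S_1,\dots,S_b$ contribute in the limit, and each has $K-b+1$ elements. Hence

$$m_K(v)\le\frac bK\,v^{K-b+1}(1-1/b)^{-(K-b)}.$$

The logarithm of the right side is

$$\log\frac bK-(K-b+1)L+\frac Kb-1+\frac K{2b^2}+o(1)=-\log N-KL+2N-1-\frac L2+o(1),$$

as required.

*Part (b), lower bound.* Let $c_n=K-n+1/L$. For $2\le n\le K$, define

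$$y_n=\frac{vn(c_n+1)}{(n-1)c_n},\qquad D_n=\frac{nvy_n^{n-1}}{c_n},\qquad D=\min_{2\le n\le K}D_n.$$

We first evaluate $D$. Since $v^n=v^Ke^{Lc_n-1}$,

$$\frac{D_n}{v^K}=\frac n{c_n}\,e^{Lc_n-1}\Big(1+\frac1{n-1}\Big)^{n-1}\Big(1+\frac1{c_n}\Big)^{n-1}.$$

Put $x=c_n\sqrt{L/K}$. Each of the four factors has logarithm at least $-O(\log K)$. If $x\ge3$, the second factor gives $\log(D_n/v^K)\ge(3-o(1))N$. If $x\le1/3$, the fourth factor gives the same bound. Uniformly for $x\in[1/3,3]$,

$$\log\frac{D_n}{v^K}=\log\frac Nx+N\Big(x+\frac1x\Big)-1-\frac L{2x^2}+o(1).$$

Some integer $n$ has $x=1+O(K^{-1/2})$, and there $N(x+1/x)=2N+o(1)$. Since $x+1/x\ge2$, with equality only at $x=1$, the minimizing $x$ tends to 1. Therefore

$$D\sim N\,v^{K+1/2}e^{2N-1}.\tag{10}$$

Now apply Lemma 1 with $u=v$, $\omega_1=Dc_1$ and $\omega_n=-D$ for $n\ge2$. Then $\Omega_n=Dc_n$. For $n=1$, condition (9) says that $Dc_1\le v$, which holds for large $K$ by (10).

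For $n\ge2$, the inequality $D\le D_n$ lets us choose $y\in(0,y_n]$ with $nvy^{n-1}=Dc_n$. This gives the first part of (9). The second part follows from

$$(n-1)y^n\le(n-1)y_n\,y^{n-1}=D(c_n+1).$$

Under constant placebo incidence, the lemma gives

$$m_K(v)\ge\frac{\Omega_K}{K}=\frac D{N^2}\sim\frac{v^{K+1/2}e^{2N-1}}{N},$$

which matches the upper bound. ∎

## Appendix E. Proof of Proposition 1

*Part (a).* Let $\theta$ be Bernoulli with mean $F$, and let $\eta_k=(1-v)F$ for everyone and every $k$. The first exposure occurs in interval $k$ with probability $p_{0,k}/F$. Each later interval $k$ is then included in $S$ independently, with probability

$$\beta_k=\frac{T_k}{1-F\,F_{1,k-1}/F_{0,k-1}}\in[0,1].$$

Placebo recipients are infected at their first exposure or never, so their incidences are correct. The vaccine-arm incidence is correct in interval 1. If it is correct through interval $k-1$, then in interval $k$ it equals

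$$(1-v)F\Big\{\frac{p_{0,k}}F+\beta_k\Big(\frac{F_{0,k-1}}F-F_{1,k-1}\Big)\Big\}=(1-v)(p_{0,k}+T_kF_{0,k-1})=p_{1,k}.$$

*Part (b).* On a nonatomic probability space, construct times $\tau_0\le\tau_1$ in $\{1,\dots,K,\infty\}$ with

$$P(\tau_a=k)=p_{a,k},\qquad P(\tau_0=\tau_1=k)=\min(p_{0,k},p_{1,k}).$$

To do so, first match the common mass of the two laws. The remainders are still stochastically ordered, and we couple them by quantiles.

The event $\{\tau_0=k\}\cup\{\tau_1=k\}$ has probability $\max(p_{0,k},p_{1,k})$ and is contained in $\{\tau_0\le k\}$. The hypothesis on $T_k$, or the definition of $v$ when $k=1$, gives

$$\max(p_{0,k},p_{1,k})\le\frac{p_{1,k}}{1-v}\le F_{0,k}.$$

We can therefore choose an event $\mathcal E_k$ between these two events with probability $p_{1,k}/(1-v)$. Independently of treatment, expose the individual in interval $k$ on $\mathcal E_k$. The dose is high if $\tau_1=k$ and low otherwise. Either dose infects a placebo recipient, and only the high dose infects a vaccinee.

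The first exposure occurs at $\tau_0$ and the first high dose at $\tau_1$, so both incidence curves are reproduced. In every interval, a fraction $1-v$ of exposures carry the high dose. The remaining properties hold by construction. ∎
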